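# Uniform Sampling on Well-Conditioned Trajectory Manifolds with Exponentially Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The feasible set of a trajectory problem with $T$ steps can have exponentially many connected components. Entropy-based resampling (MASEM) balances mass between components, but its guarantee needs a particle in every component, a local sampler that mixes, and the mean-field limit. We remove all three requirements by maximizing entropy one time step at a time. We consider black-box equality and inequality constraints that couple consecutive steps, with at most $n$ variables and $4n$ constraints per step. We assume a bounded feasible set, Lipschitz constraints and gradients, and linear independence of the active gradients with a margin, all quantified by a condition number $\kappa$. For this class, our particle algorithm samples within total variation distance $\varepsilon$ of the uniform distribution using $(\kappa n\log T)^{O(n)}\,T^2\operatorname{polylog}(1/\varepsilon)$ local constraint evaluations. This is nearly optimal: for odd $n\ge3$, $\kappa\ge Cn$ and large $T$, every algorithm needs $\kappa^{(n-1)/4}\,T^{2-8/(n+7)}$ evaluations. Under the same regularity assumptions, the algorithm also estimates volumes, allows additive Lipschitz costs, and extends to constraint graphs of bounded treewidth in time polynomial in the problem size and $\kappa$.

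## 1 Introduction

Generating diverse feasible motions is a basic task in robotics. The feasible trajectories form a high-dimensional manifold that is known only through constraint evaluations. Each discrete choice along the way, such as the side on which to pass an obstacle, can split this manifold. A uniform sampler must give every resulting component a mass proportional to its volume, which a Markov chain confined to one component cannot do.

Braun, Burghoff and Toussaint [1] address this mass allocation problem with MASEM, which replicates particles in regions of low estimated density. They prove geometric convergence in the infinite-particle limit, provided that every component is populated and the local sampler mixes. They also point out that the number of components in their motion planning benchmark can grow exponentially with the number of obstacles. This leaves open whether correct allocation is possible at a cost polynomial in the horizon.

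Resampling whole trajectories does not achieve this. Confine each of $T$ coordinates to $[-2,-1]\cup[1,3]$. Projecting a centered Gaussian to the nearest feasible point makes each coordinate negative with probability $1/2$, while the uniform law does so with probability $1/3$. Resampling and moves within components create no new sign pattern. Apply Hoeffding's inequality to the fraction of negative coordinates, at threshold $5/12$. With $N$ particles and any number of rounds, the law of each particle stays at total variation (TV) distance at least $1-(N+1)e^{-T/72}$ from uniform.

We instead grow trajectories step by step and spread the particles evenly over the possible values of the *current step*. Weights record the mass that the particles represent. Two obstacles remain. Equality constraints can make the present depend on the distant future, so a partial solution may have no exact continuation. Surface measure also contains a determinant that couples all steps. We handle both with a density on a tube around the manifold that projects exactly onto the target. Under this density, past and future are independent up to a factor that does not grow with $T$, given a coarse description of the present.

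This paper makes three contributions, all under the quantitative constraint qualification in Assumption 1:

- We give a finite-particle sampler whose cost is nearly quadratic in the horizon for fixed $n$ and $\kappa$, whatever the number of components. It needs no feasible starting point and no mixing assumption (Theorem 1).
- We extend it to tree-structured problems, and hence to bounded treewidth (Corollary 1).
- We prove a nearly matching query lower bound for trajectories, which holds even when a point in every component is given (Theorem 2).

## 2 Related Work

**Constrained Sampling.** Projected Markov chains [2, 3] sample on implicitly defined manifolds, and our projection is of the type they use. Wang and Han [4] connect components by replica exchange with a tubular relaxation and prove convergence to the target. Mosso, Liu and Yang [5] treat constrained trajectory optimization as sampling from an intrinsic Gibbs measure. Random slicing [6] reaches all components of an algebraic manifold, but solves a global polynomial system for each proposal. To our knowledge, no earlier method has a guarantee polynomial in the horizon for black-box trajectory manifolds with exponentially many components.

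**Multimodal Sampling.** Vempala and Wibisono [7] sample nonconvex bodies under isoperimetry, a volume growth condition and a warm start. Lee and Santana-Gijzen [8] allow several modes. They need a warm start and local mixing for each, and their cost is polynomial in the number of modes. We use the sparsity of the constraints instead and never list the components.

**Stratified Particle Methods.** Keeping a fixed number of weighted particles per cell is an established idea. It appears in heuristic sampling [9] and the weighted ensemble [10], and a related idea underlies approximate counting for automata [11]. Merging particles along a tree follows [12]. Particle counts linear in the horizon are known for sequential Monte Carlo under mixing conditions [13], and ensemble rejection sampling [14] accepts a run according to its estimated normalizing constant. Our contribution is to derive the required stability from a constraint qualification, for surface measure and without mixing.

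**Sparse Constraint Systems.** Bounded treewidth makes approximate polynomial optimization tractable [15]. Exponential decay of influence is known for banded matrices [16] and graph-structured nonlinear programs [17]. Our geometric lemmas are analogous to shadowing and bounded distortion in hyperbolic dynamics [18]. We prove the versions that we need.

## 3 Preliminaries & Notation

We are given a rooted tree with $T\ge3$ nodes, each with at most two children. Node $t$ carries a block $x_t$ of at most $n$ variables. It also carries equality constraints $h_t$, inequality constraints $g_t$ and a cost $V_t$, with at most $4n$ scalar constraints in total. These functions depend only on the blocks of $t$ and its children.

A *trajectory problem* is the case of a path, in which $t-1$ is the child of $t$. Acceleration constraints and closed loops reduce to this case by merging steps or folding the loop. Let $\Lambda$ be such that every ball of radius $R\ge1$ in the tree has at most $\Lambda R$ nodes. We may take $\Lambda=3$ for a path and $\Lambda=T$ for any tree.

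The feasible set is
$$\Sigma=\{x\in\mathbb R^d: h(x)=0,\ g(x)\le0\},$$
which we assume nonempty. Let $\mu_\Sigma$ be its Hausdorff measure in its intrinsic dimension. With $V=\sum_tV_t$, the target is
$$\pi=Z^{-1}e^{-V}\mu_\Sigma,\qquad Z=\int_\Sigma e^{-V}d\mu_\Sigma .$$
For $V=0$, $\pi$ is uniform and $Z$ is the volume of $\Sigma$.

Like [1], we assume the linear independence constraint qualification (LICQ), but in a quantitative form. Call $x$ *nearly feasible* if all scalar constraints satisfy $|h_j(x)|\le1/\kappa$ and $g_i(x)\le1/\kappa$.

**Assumption 1 (LICQ with a margin).** The following hold for a known $\kappa\ge2$.

1. Each scalar constraint, its gradient, and each $V_t$ are $\kappa$-Lipschitz. Each scalar constraint has absolute value at most $\kappa$ at the origin.
2. Every nearly feasible point lies in $[-\kappa,\kappa]^d$.
3. At every nearly feasible $x$, let $A$ have as rows all $\nabla h_j(x)$ and those $\nabla g_i(x)$ with $g_i(x)\ge-1/\kappa$. Then $|A^\top\lambda|\ge|\lambda|/\kappa$ for all $\lambda$.

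The assumption does not require connectivity, and $\kappa$ need not grow with $T$. For example, suppose that each constraint acts on one step and only the costs couple the steps. Then $A$ is block diagonal and the margin can be checked step by step. For dynamics constraints $s_t=F(s_{t-1},u_t)$, the equality rows have a singular value bound independent of $T$ if $\partial_uF$ is uniformly surjective or $\|\partial_sF\|\le1/2$.

A *query* returns $h_t,g_t$, their first derivatives, and $V_t$, for one node and one argument. Real arithmetic, elementary functions and uniform random numbers have unit cost. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $P$ denotes a bound $(\kappa n\Lambda)^{O(1)}$, whose absolute exponent may change from line to line.

## 4 Blockwise Entropy Resampling

**A density on a tube.** Give each inequality a slack variable $\sigma_i$, attached to the same node, and set
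$$z=(x,\sigma),\qquad c(z)=\bigl(h(x),\ g(x)+\tfrac12\sigma^2\bigr)\in\mathbb R^m,\qquad \mathcal T_r=\{z:|c(z)|_\infty\le r\}.$$
Our reference measure is $\omega(dz)=dx\prod_i\frac12|\sigma_i|\,d\sigma_i$. It is a product $\bigotimes_t\omega_t$ over nodes.

Let $\tilde J$ be the Jacobian $Dc$ with the gradients of $h$ and $g$ replaced by smooth approximations (Appendix A.1). This lets us work with first-order queries only. Fix a sufficiently small $\rho=1/P$. For $z\in\mathcal T_{3\rho}$, let $\lambda=\lambda(z)$ be the small solution of $c(z-\tilde J(z)^\top\lambda)=0$, and write
$$\bar z=(\bar x,\bar\sigma)=z-\tilde J(z)^\top\lambda .$$
Then $\bar x\in\Sigma$. Define $G=Dh\,Dh^\top$ and
$$K=\begin{pmatrix}I-\partial_z(\tilde J(z)^\top\lambda)&-\tilde J(z)^\top\\ Dc(z)&0\end{pmatrix},\qquad K'=\begin{pmatrix}I&-\tilde J(z)^\top\\ Dc(\bar z)&0\end{pmatrix},$$
where $\partial_z$ holds $\lambda$ fixed. Let $\phi(r)=\prod_{j\le m}\frac\beta2e^{-\beta|r_j|}$ with $\beta=\log(8nT)/\rho$. The tube density with respect to $\omega$ is
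$$f(z)=\phi(c(z))\;e^{-V(\bar x)}\sqrt{\det G(\bar x)}\;\frac{|\det K|}{|\det K'|}\prod_{\text{inequalities }i}(1-\lambda_i). \tag{1}$$
Empty determinants equal one. The algorithm uses a locally computable approximation $\tilde f$, given in Lemma 2.

**Cells.** For each node, partition a box of side $P$ that contains all values of $z_t$ on the tube into cells of side $\eta=1/(P\beta)$. Each node has at most $\mathcal C=(P\log T)^{O(n)}$ cells. An assignment of one cell to each node is *admissible* if $|c_t|_\infty\le2\rho$ at the cell centers for every $t$. Let $\mathcal U$ be the union of the corresponding products of cells. For sufficiently small $\eta$,
$$\mathcal T_\rho\subseteq\mathcal U\subseteq\mathcal T_{3\rho}. \tag{2}$$

A cell is *live* if it occurs in an admissible assignment. A *match* for a live cell $C$ at $t$ is a choice of live cells for the children of $t$ that, together with $C$, passes the test at $t$. At a leaf, the only match is the empty choice. Two passes of dynamic programming find all live cells and matches.

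For each live $(t,C)$, fix one admissible assignment containing it. Let $v_{t,C}$ consist of its cell centers outside the subtree of $t$. A particle at $t$ is a configuration $a$ on that subtree. We score it by completing it:
$$F_t(a)=\tilde f(a,v_{t,C})\qquad\text{for }a_t\in C .$$

**Algorithm 1: Blockwise entropy resampling**

*Input:* the constraints and costs, $\kappa$, and a particle number $N$.

1. Compute the live cells, the matches and the completions $v_{t,C}$.
2. Visit the nodes with children before parents. For each live cell $C$ at the current node $t$:
   - **Extend.** For each match $(C_j)$, generate $N$ independent candidates. A candidate $a$ consists of a uniformly chosen particle $a^j$ from the pool of $(j,C_j)$ for each child $j$, and a block $z_t$ drawn from $\omega_t$ conditioned on $C$. Its weight is
   $$w(a)=\frac{\omega_t(C)}N\,F_t(a)\prod_j\frac{W_j(C_j)}{F_j(a^j)} .$$
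   - **Resample.** Let $W_t(C)$ be the total weight of these candidates. Draw $N$ of them independently, in proportion to their weights, to form the pool of $(t,C)$.
3. At the root, set $\hat Z=\sum_CW(C)$. Choose a cell with probability $W(C)/\hat Z$ and a uniform particle $z$ from its pool. Return $(\hat Z,z)$.

Every live cell receives $N$ particles, however small its current mass. Thus the histogram of the current block has maximum entropy over the live cells. This is the principle of MASEM, applied to one block. It protects a passage that is narrow now but leads to most of the volume later.

## 5 Theoretical Analysis

Assumption 1 is in force throughout. Complete proofs are in Appendix A.

### 5.1 Preliminaries

The tube introduces no bias, although for a path its width does not shrink with $T$.

**Lemma 1 (Exact projection).** *The projection $z\mapsto\bar z$ is well defined on $\mathcal T_{3\rho}$. The map $z\mapsto(\bar x,c(z))$ sends $f\,d\omega$ on $\mathcal T_{3\rho}$ to the product of $e^{-V}\mu_\Sigma$ and $\phi(r)\,dr$ on $[-3\rho,3\rho]^m$.*

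**Lemma 2 (Locality).** *For $\delta\in(0,1)$ there is a function $\tilde f=\exp\sum_su_s$ with $|\log(\tilde f/f)|\le\delta$ on $\mathcal T_{3\rho}$. The term $u_s$ depends only on blocks within distance $R=P\log(T/\delta)$ of node $s$. It can be evaluated with $2^{O(n)}R^{O(1)}$ queries and operations.*

The next lemma replaces the mixing assumption. It says that two pasts ending in the same cell rank all futures in nearly the same way.

**Lemma 3 (Gluing).** *There is $B=P^{O(n)}$ with the following properties.*

1. *Let $(a,v),(a',v')\in\mathcal U$, where $a,a'$ are the parts on the subtree of $t$, and $a_t,a'_t$ lie in the same cell. Then $(a,v'),(a',v)\in\mathcal U$ and*
$$\tilde f(a,v)\,\tilde f(a',v')\le B\,\tilde f(a,v')\,\tilde f(a',v).$$
2. *Moving one block of a point of $\mathcal U$ within its cell changes $\tilde f$ by a factor of at most $B$.*

*Proof sketch.* The corrections caused by projection are small, and their dependence on the other side of the cut decays exponentially. Deleting $O(n)$ rows and columns of $G$ separates the two sides. This changes the determinant by a factor of at most $P^{O(n)}$.

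### 5.2 Convergence Guarantees

Let $\tilde Z=\int_{\mathcal U}\tilde f\,d\omega$.

**Proposition 1 (Finite-particle bounds).** *For every $N\ge1$, every bounded measurable $\varphi$ and every $k\ge1$, Algorithm 1 satisfies*
$$\mathbb E[\hat Z\varphi(z)]=\int_{\mathcal U}\varphi\tilde f\,d\omega,\qquad \mathbb E\bigl[(\hat Z/\tilde Z)^k\bigr]\le\exp\Bigl(\frac{k^2B^6T}{4N}\Bigr).$$

*Proof sketch.* Integrating out the unvisited nodes gives a martingale. By Lemma 3, particles in the same cell contribute comparably to it. Each step therefore has relative fluctuations of order $B^3/\sqrt N$.

So a number of particles per cell that is linear in $T$ suffices for a path. A final rejection step gives high accuracy.

**Theorem 1 (Sampling and volume).** *Under Assumption 1, for every $\varepsilon\in(0,1/3)$, repeated runs of Algorithm 1 produce a random point $X\in\Sigma$ with $\mathrm{TV}(\operatorname{Law}X,\pi)\le\varepsilon$. They use at most*
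$$(\kappa n\Lambda\log T)^{O(n)}\;T^2\,\log^{O(1)}(1/\varepsilon) \tag{3}$$
*queries and operations, where $\Lambda=3$ for trajectory problems. The point $X$ is the limit of an explicit iteration, and (3) includes computing each coordinate to within $\varepsilon$. At $O(\varepsilon^{-2})$ times this cost, one can estimate $Z$ to relative error $\varepsilon$ with probability at least $3/4$.*

In particular, the errors in the component masses sum to at most $2\varepsilon$, however many components there are.

**Corollary 1 (Bounded treewidth).** *Consider a problem with $S$ variables, scalar constraints and cost terms in total that satisfies Assumption 1. Suppose we are given a tree decomposition of width $w\ge1$ and size $O(S)$, in which the variables of each constraint and cost term lie in a common bag. Then the conclusions of Theorem 1 hold with (3) replaced by $(\kappa S)^{O(w)}\log^{O(1)}(1/\varepsilon)$.*

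### 5.3 Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $n\ge3$ be odd, $\kappa\ge Cn$, and $T\ge T_0(n,\kappa)$. Any randomized algorithm that meets the sampling guarantee of Theorem 1 with $\varepsilon=1/10$ and $V=0$, on all trajectory problems satisfying Assumption 1, needs at least*
$$\kappa^{(n-1)/4}\;T^{\,2-8/(n+7)}$$
*queries in the worst case. This remains true if the algorithm is given one point in each component.*

*Proof sketch.* We build $\kappa^{\Omega(n)}$ parallel corridors whose walls carry tiny bumps with random signs. A slight bias of the signs in one corridor gives it most of the volume. Each query reveals at most one sign.

Thus the factor $\kappa^{\Theta(n)}$ is necessary, and no exponent of $T$ below two works for all $n$. Both costs arise from mass allocation alone, since the components are already known.

## 6 Conclusion & Future Work

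**Summary.** For trajectory manifolds that satisfy LICQ with a margin, the cost of uniform sampling depends on the horizon, the block size and the conditioning. Exponentially many components cause no further difficulty. Entropy resampling within blocks comes close to the best possible query complexity.

**Limitations.** The guarantee concerns Algorithm 1 and does not apply to MASEM in its original form. The constants are not optimized, and we report no experiments. Assumption 1 is stronger than plain LICQ, and we have not verified it for the benchmarks of [1]. Some strengthening is needed for polynomial running time. For integer weights $w_t$, consider the constraints $s_0=0$, $u_t^2=u_t$, $s_t=s_{t-1}+w_tu_t$ and $-\frac12\le s_T-w_0\le\frac12$. They satisfy plain LICQ, and finding a feasible point is the subset sum problem.

**Future Work.** Replacing the grid by nearest-neighbor cells could adapt the method to the intrinsic dimension of a block. It also remains to close the gap $T^{8/(n+7)}$ between our bounds.

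## Appendix A: Formal Lemmas and Proofs

Every variable and constraint is attached to a node, with $O(n)$ of them per node. A matrix is *local* if its entries vanish between nodes farther apart than an absolute constant. Since the tree has degree at most three, a local matrix with entries bounded by $\alpha$ has norm $O(n\alpha)$. The definition of $\Lambda$ gives
$$\sum_te^{-\gamma\operatorname{dist}(s,t)}\le1+\Lambda/\gamma\qquad(\gamma>0). \tag{4}$$
We choose the smoothing mesh first, then $\rho$, then $\eta$. In A.1–A.4, the bounds $P$ do not depend on $\rho$ or $\eta$.

### A.1 Conditioning and a local solver

Let $z\in\mathcal T_{1/(2\kappa)}$. Then $x$ is nearly feasible and $|z|_\infty\le P$. Let $\mathcal I$ be the set of inequalities with $g_i(x)<-1/\kappa$. For these, $\sigma_i^2\ge1/\kappa$. The slack columns and the $x$-columns of $Dc$ give, respectively,
$$|Dc^\top\lambda|\ge|\lambda_{\mathcal I}|/\sqrt\kappa,\qquad |Dc^\top\lambda|\ge|\lambda_{\mathcal I^c}|/\kappa-P|\lambda_{\mathcal I}| .$$
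Together they imply $|Dc^\top\lambda|\ge|\lambda|/P$.

To define $\tilde J$, replace the gradient of each scalar constraint $\psi$, which has $p\le3n$ arguments, by
$$\sum_{a\in\eta_0\mathbb Z^p}\nabla\psi(a)\prod_{i\le p}b\bigl((x_i-a_i)/\eta_0\bigr).$$
Here $b$ is the cubic B-spline. It is nonnegative, $C^2$, supported on $[-2,2]$, and its integer translates sum to one. The slack columns of $Dc$ are left unchanged.

Evaluating this expression or its derivatives takes $2^{O(n)}$ queries. Its error is $O(\kappa\sqrt n\,\eta_0)$, and its first and second partial derivatives are $O(\kappa/\eta_0^2)$. For sufficiently small $\eta_0=1/P$ we therefore have
$$\|(Dc(z)\tilde J(z)^\top)^{-1}\|\le P\qquad\text{on }\mathcal T_{1/(2\kappa)}. \tag{5}$$

**Lemma A.1.** *Let $\Phi$ be a $C^1$ map from the cube $\{|w|_\infty\le1/P\}$ to a space of the same dimension. Suppose that $D\Phi$ is local, that its entries are bounded by $P$ and $P$-Lipschitz in $|\cdot|_\infty$, and that $\|D\Phi(0)^{-1}\|\le P$. There are $P'$ and $1/\theta$, both polynomial in $P$, such that the following hold when $|\Phi(0)|_\infty\le P'^{-2}$.*

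1. *$\Phi$ has exactly one zero $w^*$ with $|w^*|_\infty\le1/P'$.*
2. *The iterates $w^0=0$, $w^{r+1}=w^r-\theta D\Phi(0)^\top\Phi(w^r)$ satisfy $|w^r|_\infty\le P'|\Phi(0)|_\infty$ and $|w^r-w^*|_\infty\le e^{-r/P'}$.*

*Proof.* Put $A=D\Phi(0)$. For suitable $\theta,\gamma\ge1/P$ we have $\|I-\theta A^\top A\|\le1-3\gamma$. The derivative of the iteration map is the local matrix $M=I-\theta A^\top D\Phi(w)$. On a smaller cube of radius $1/P$, it satisfies $\|M\|\le1-2\gamma$.

For a node $s$, let $E_s$ multiply the coordinates at node $t$ by $e^{-\gamma'\operatorname{dist}(s,t)}$. The matrix $E_sME_s^{-1}-M$ is local with entries $O(\gamma')$. Its norm is at most $\gamma$ if $\gamma'$ is a small multiple of $\gamma/n$. Hence the iteration map is $(1-\gamma)$-Lipschitz on the smaller cube in the norm
$$|w|_*=\max_s|E_sw| .$$
By (4), $|w|_\infty\le|w|_*\le P|w|_\infty$.

Fixed points of the iteration are exactly the zeros of $\Phi$, which proves uniqueness. When $\Phi(0)$ is small, the $|\cdot|_*$-ball of radius $|\theta A^\top\Phi(0)|_*/\gamma$ lies in the smaller cube and is mapped to itself. The contraction principle gives the remaining claims. ∎

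### A.2 Proof of Lemma 1

**Step 1: A bijection.** For $z\in\mathcal T_{3\rho}$, apply Lemma A.1 to $\Phi(\lambda)=c(z-\tilde J(z)^\top\lambda)$, using (5). This defines $\lambda(z)$ and gives
$$|\lambda(z)|_\infty\le P\rho,\qquad|\bar z-z|_\infty\le P\rho. \tag{6}$$

Conversely, let $c(y)=0$ and $|r|_\infty\le3\rho$. Apply Lemma A.1 to
$$\Phi(\zeta,\lambda)=\bigl(\zeta-\tilde J(y+\zeta)^\top\lambda,\ c(y+\zeta)-r\bigr).$$
Its derivative at zero is $K_0(y)$, where
$$K_0=\begin{pmatrix}I&-\tilde J^\top\\Dc&0\end{pmatrix}.$$
By (5) and the Schur complement formula, $\|K_0^{-1}\|\le P$ throughout the tube. We obtain a zero with entries at most $P\rho$, which is unique in a cube of radius $1/P$.

For small $\rho$, the solution from either application lies in the uniqueness region of the other. Thus $z\mapsto(\bar z,c(z))$ is a bijection from $\mathcal T_{3\rho}$ to $\{c=0\}\times[-3\rho,3\rho]^m$. By (6), $K$ and $K'$ are within $P\rho$ of $K_0(z)$, so their inverses have norm at most $P$. The implicit function theorem shows that the bijection and its inverse are $C^1$.

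**Step 2: The Jacobian.** Let $\mathcal L$ be Hausdorff measure on $\{c=0\}$ divided by $\sqrt{\det(Dc\,Dc^\top)}$. By the coarea formula, $\mathcal L$ is the weak limit of $\delta_\tau(c(y))\,dy$ as $\tau\to0$, where $\delta_\tau$ is the uniform density on $[-\tau,\tau]^m$.

The map $(z,\lambda)\mapsto(y,r)=(z-\tilde J(z)^\top\lambda,\,c(z))$ has Jacobian matrix $K$. Locally,
$$\delta_\tau(c(y))\,dy\,dr=\delta_\tau\bigl(c(z-\tilde J(z)^\top\lambda)\bigr)\,|\det K|\,d\lambda\,dz .$$
Integrating over $\lambda$ and letting $\tau\to0$ divides by $|\det(Dc(\bar z)\tilde J(z)^\top)|=|\det K'|$. Hence the bijection sends $(|\det K|/|\det K'|)\,dz$ to $\mathcal L(dy)\,dr$.

**Step 3: The slacks.** The slack columns of $\tilde J$ are exact, so $\bar\sigma_i=\sigma_i(1-\lambda_i)$. It follows from (1) that $f\,d\omega$ is sent to
$$e^{-V(\bar x)}\sqrt{\det G(\bar x)}\;\prod_i\tfrac12|\bar\sigma_i|\;\mathcal L(d\bar z)\;\phi(r)\,dr .$$
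The two-to-one substitution $s_i=\bar\sigma_i^2/2$ turns $\frac12|\bar\sigma_i|\,d\bar\sigma_i$ into $ds_i$ on $(0,\infty)$. The limit description of $\mathcal L$ then shows that $\prod_i\frac12|\bar\sigma_i|\,\mathcal L$ projects to $\mu_\Sigma/\sqrt{\det G}$ on $\{g<0\}$. Points with an active inequality carry no mass on either side, because the weight vanishes there and LICQ makes them $\mu_\Sigma$-null. ∎

### A.3 Proof of Lemma 2

Let $M$ be a local square matrix with $\|M\|,\|M^{-1}\|\le P$. Let $\ell_s(M)$ be half the trace of the diagonal block of $\log(M^\top M)$ at node $s$. Then $\log|\det M|=\sum_s\ell_s(M)$. For a suitable fixed $\vartheta=1/P$,
$$\log(M^\top M)=-(\log\vartheta)I-\sum_{j\ge1}\frac{(I-\vartheta M^\top M)^j}j,\qquad\|I-\vartheta M^\top M\|\le1-1/P .$$
Truncating after $r$ terms changes $\ell_s$ by at most $Pe^{-r/P}$. The truncated expression uses only entries within distance $O(r)$ of $s$. Termwise comparison gives $|\ell_s(M)-\ell_s(M')|\le P\|M-M'\|$ for two such matrices, and the same holds for the truncations.

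Write
$$\log f=\log f_0+\sum_se_s,\qquad f_0(z)=\phi(c(z))\,e^{-V(x)}\sqrt{\det G(x)}, \tag{7}$$
where
$$e_s=V_s(x)-V_s(\bar x)+\tfrac12\ell_s(G(\bar x))-\tfrac12\ell_s(G(x))+\ell_s(K)-\ell_s(K')+\sum_{\text{inequalities }i\text{ at }s}\log(1-\lambda_i).$$
All four matrices satisfy the bounds required of $M$, by Assumption 1 and A.2. By (6), $|e_s|\le P\rho$.

Now replace $\lambda$ by the $r$-th iterate of Lemma A.1, which also satisfies (6), and truncate each series after $r$ terms. Each iteration extends the range of dependence by a constant. The resulting approximation of $e_s$ therefore depends only on blocks within distance $O(r)$ of $s$, and its error is at most $Pe^{-r/P}$.

The factors $\phi(c)$ and $e^{-V}$ already split over nodes, and $\log\det G(x)$ splits into the terms $\ell_s(G(x))$, which we truncate in the same way. Let $u_s$ collect all terms at node $s$. Taking $r=P\log(T/\delta)$ makes the total error at most $\delta$. The computation of $u_s$ involves $O(\Lambda r)$ nodes, which gives the stated cost. ∎

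We record a consequence. If $z,z'\in\mathcal T_{3\rho}$ agree at all nodes at distance less than $r$ from $s$, then
$$|e_s(z)-e_s(z')|\le\min\{P\rho,\ Pe^{-r/P}\}\le P\sqrt\rho\;e^{-r/P}. \tag{8}$$

### A.4 Proof of Lemma 3

Since $\delta<1$, it suffices to prove the bounds for $f$ and multiply $B$ by $e^4$. The first claim is trivial at the root. Otherwise, the only constraints and cost that involve both sides of the cut belong to the parent of $t$. They see the subtree only through its block at $t$. Exchanging subtrees with the same cell at $t$ therefore preserves admissibility.

We bound the ratio $f(a,v)f(a',v')/(f(a,v')f(a',v))$ using (7).

*Projection terms.* For $s$ inside the subtree, pair the points that have the same subtree part. For $s$ outside, pair those that have the same outer part. The points of each pair agree at distance less than $\operatorname{dist}(s,t)$ from $s$. By (8) and (4), the terms $e_s$ contribute at most $P\sqrt\rho$ in total to the logarithm of the ratio. This is at most one for small $\rho$.

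*Node factors.* The factors of $\phi(c)e^{-V}$ cancel except at the parent of $t$. The logarithm of that factor is $P\beta$-Lipschitz. It changes by at most $P\beta\eta\le1$ when $a_t$ is replaced by $a'_t$.

*Determinant.* The eigenvalues of $G(x)$, and those of its principal submatrices, lie in $[1/P,P]$. Deleting a row and the corresponding column divides the determinant by a Schur complement in this interval. Delete the at most $4n$ rows and columns belonging to the parent of $t$. This changes the determinant by a factor of at most $P^{4n}$. The remaining matrix is block diagonal, with one block depending only on the subtree part and the other only on the outer part. These determinants cancel in the ratio.

This proves the first claim. For the second, (8) and (4) again bound the projection terms. Only the node factors at $t$ and its parent change. After the rows and columns of these two nodes are deleted, $G$ no longer depends on $z_t$. ∎

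### A.5 Proof of Proposition 1

Extend $\tilde f$ by zero outside $\mathcal U$. For a visited node, define
$$\gamma_t=\sum_C\frac{W_t(C)}N\sum_{a\in\operatorname{pool}(t,C)}\frac{\delta_a}{F_t(a)} .$$
Call a visited node *exposed* if it has no visited parent. Consider the random measure
$$\Gamma=\tilde f\cdot\Bigl(\bigotimes_{t\text{ exposed}}\gamma_t\otimes\bigotimes_{s\text{ unvisited}}\omega_s\Bigr).$$
Initially $\Gamma=\tilde f\omega$. At the end it is the weighted empirical measure at the root, whose mass is $\hat Z$. We view the visit of $t$ as two steps: all extensions, then all resamplings. In between, the factor of $t$ is $\sum_aw(a)\delta_a/F_t(a)$, summed over the candidates.

**Step 1: Unbiasedness.** For a cell $C$ and a match $(C_j)$, a random candidate satisfies
$$\mathbb E\Bigl[\omega_t(C)\prod_j\frac{W_j(C_j)}{F_j(a^j)}\;\delta_a\Bigr]=\omega_t|_C\otimes\bigotimes_j\gamma_j|_{C_j} .$$
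Extension replaces the right side by the average of $N$ independent copies of the random measure on the left. Combinations of cells that the algorithm omits have $\tilde f=0$.

Resampling likewise replaces the candidate measure in $C$ by the average of $N$ independent copies of $W_t(C)\delta_a/F_t(a)$, which has that measure as its mean. Thus $\Gamma$ is a measure-valued martingale. This proves the first identity.

**Step 2: Moments.** Condition on the history before one step. Let $M$ and $M'$ be the mass of $\Gamma$ before and after it. Then
$$M'=\sum_S\frac1N\sum_{i=1}^NY_{S,i}.$$
Here $S$ ranges over cells with a match during extension, and over cells during resampling. The $Y_{S,i}$ are independent, and their means $M_S$ satisfy $\sum_SM_S=M$.

Let $\xi$ be the product of the factors of $\Gamma$ outside the subtree of $t$. Up to a constant depending on $S$, the variable $Y_{S,i}$ equals
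$$\int\frac{\tilde f(a,v)}{\prod_jF_j(a^j)}\,\xi(dv)\quad\text{(extension)},\qquad\int\frac{\tilde f(a,v)}{F_t(a)}\,\xi(dv)\quad\text{(resampling)} .$$
For fixed $v$, each integrand vanishes either for all possible $a$ in $S$ or for none.

In the latter case, the second integrand varies by a factor of at most $B$. This is Lemma 3(1) with $v'=v_{t,C}$. For the first integrand, change the particle of each child in turn, and then change $z_t$. Lemma 3 bounds the total factor by $B^3$. Therefore $0\le Y_{S,i}\le B^3M_S$.

Hoeffding's lemma and the inequality $u^k\le e^{k(u-1)}$ now give
$$\mathbb E\bigl[(M'/M)^k\bigr]\le\exp\Bigl(\frac{k^2B^6}{8N}\sum_S\frac{M_S^2}{M^2}\Bigr)\le\exp\Bigl(\frac{k^2B^6}{8N}\Bigr).$$
Iterating over the $2T$ steps proves the claim. ∎

### A.6 Proof of Theorem 1

Take $k=\lceil\log_2(1/\varepsilon)\rceil+k_0$ with a large absolute constant $k_0\ge20$. Set $\delta=2^{-k}$ and $N=\lceil kB^6T\rceil$. Since $m\le4nT$,
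$$q:=\int_{[-\rho,\rho]^m}\phi=(1-e^{-\beta\rho})^m\ge\tfrac12 .$$
Lemma 1 and (2) give
$$\int_{\mathcal T_\rho}f\,d\omega=qZ,\qquad\int_{\mathcal U}f\,d\omega\le Z. \tag{9}$$
In particular, $\int_{\mathcal T_\rho}\tilde f\,d\omega\ge\tilde Z/3$.

**Step 1: Sampling.** By Proposition 1, $\hat Z/\tilde Z$ has mean one and variance at most $e^{1/k}-1$. It lies in $[1/2,3/2]$ with probability at least $3/4$. Let $U$ be eight times the median of $O(k)$ independent values of $\hat Z$. Except with probability $2^{-k}$, we have $4\tilde Z\le U\le12\tilde Z$. Condition on such a value of $U$.

Accept a fresh run $(\hat Z,z)$ with probability $\min\{1,\hat Z/U\}\,\mathbf 1\{z\in\mathcal T_\rho\}$. By Proposition 1, the law of $z$ restricted to the event of acceptance is $U^{-1}(\tilde f\omega|_{\mathcal T_\rho}-\Delta)$. Here $\Delta$ is a nonnegative measure with mass at most
$$\mathbb E\bigl[\hat Z\,\mathbf 1\{\hat Z>4\tilde Z\}\bigr]\le4^{1-k}e^{k/4}\tilde Z\le4\cdot2^{-k}\tilde Z .$$
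So the acceptance probability is bounded below by an absolute constant. The law of an accepted point is within TV distance $O(2^{-k})$ of the normalization of $f\omega|_{\mathcal T_\rho}$. By Lemma 1, the law of its projection $X=\bar x$ is within $O(2^{-k})$ of $\pi$.

Stop after $O(k)$ attempts, and use the last point if none was accepted. This adds at most $2^{-k}$ to the error. For large $k_0$, the total error is at most $\varepsilon$. By Lemma A.1, $P\log(1/\varepsilon)$ iterations compute $X$ to the required accuracy.

**Step 2: Volume.** Let $Y=\hat Z\,\mathbf 1\{z\in\mathcal T_\rho\}/q$. By (9) and Proposition 1, $|\log(\mathbb EY/Z)|\le\delta$ and $\mathbb EY^2=O(Z^2)$. Average $O(\varepsilon^{-2})$ independent copies and apply Chebyshev's inequality.

**Step 3: Cost.** One run creates at most $T\mathcal C^3N$ candidates. Each is stored as its newest block together with pointers to its child particles. Split the terms $u_s$ of $\log F_t(a)$ into three groups.

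- Terms inside the subtree with $\operatorname{dist}(s,t)\ge R$ depend only on the particle. We store their sum, and obtain it from the sums of the children by adding the terms at distance exactly $R$.
- Terms outside the subtree with $\operatorname{dist}(s,t)>R$ depend only on $v_{t,C}$. We sum them once for each live cell, using at most $T^2\mathcal C$ evaluations in total.
- The remaining $O(\Lambda R)$ terms are evaluated directly.

By Lemma 2, each candidate then costs $2^{O(n)}R^{O(1)}$. Resampling by binary search adds a logarithmic factor. Finding the live cells and completions takes $2^{O(n)}T^2\mathcal C^3$ operations at most. Substituting $B=P^{O(n)}$ and $\mathcal C=(P\log T)^{O(n)}$, and summing over $O(k)$ runs, gives (3). ∎

### A.7 Proof of Corollary 1

By repeating bags, make the decomposition binary with $O(S)$ nodes, and assign at most one constraint or cost term to each node. Give each node its own copy of the variables in its bag. Add linear equalities between copies at adjacent nodes. If $x_i$ has $N_i$ copies, let each represent $x_i/\sqrt{N_i}$.

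The copy map $E$ is then a linear isometry, so it preserves Hausdorff measure. Each node has at most $n=w+1$ variables and $2n+1$ constraints. It remains to check Assumption 1 for some $\kappa'=(\kappa S)^{O(1)}$. Its first part is immediate.

A point that is nearly feasible at level $1/\kappa'$ lies within $S^{O(1)}/\kappa'$ of some $Ex$. For large $\kappa'$, this $x$ is nearly feasible for the original problem, which proves the second part. Moreover, any inequality that is at least $-1/\kappa'$ at the new point is at least $-1/\kappa$ at $x$.

Let $A_1$ be the selected rows of the original constraints at the new point, and $A_2$ the rows of the copy equalities. Then $A_2E=0$, and $A_1E$ is within $1/(2\kappa)$ of the corresponding rows at $x$. Since $A_2$ is the incidence matrix of a forest, $|A_2^\top\lambda_2|\ge|\lambda_2|/S^{O(1)}$. For $v=A_1^\top\lambda_1+A_2^\top\lambda_2$, we obtain
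$$|v|\ge|E^\top v|\ge\frac{|\lambda_1|}{2\kappa},\qquad|v|\ge\frac{|\lambda_2|}{S^{O(1)}}-\kappa S^{O(1)}|\lambda_1| .$$
These imply the third part. Apply Theorem 1 with $\Lambda=T=O(S)$. ∎

### A.8 Proof of Theorem 2

The construction combines random bumps, as in lower bounds for integration [19], with a planted alternative, as in lower bounds for bandits [20]. Notation in this subsection is local.

**Step 1: Instances.** Put $k=(n-1)/2$, $J=\lfloor\kappa\rfloor-1$, $H=J^k$ and $I=\lceil T^{1/(k+4)}\rceil$. Let $\chi(u)=\prod_{l\le k}\sin^2(\pi u_l)$ on $[0,1]^k$, extended by zero. For signs $\xi_{t,j,i}\in\{\pm1\}$, define
$$b_t(a,u)=\frac1{10I^2}\sum_{j\in\{1,\dots,J\}^k}\ \sum_{i\in\{0,\dots,I-1\}^k}\xi_{t,j,i}\;\chi\bigl(a-j+\tfrac12\mathbf 1\bigr)\,\chi(Iu-i).$$
The summands have supports with disjoint interiors. They vanish, with their gradients, on the boundaries of these supports. Thus a query reveals at most one sign. Both $b_t$ and $\nabla b_t$ are $O(k)$-Lipschitz.

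Let $x_t=(a_t,u_t,v_t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Impose, coordinatewise,
$$\sin(\pi a_t)=0,\qquad\tfrac12\le a_t\le J+\tfrac12,\qquad-\tfrac12\le a_t-a_{t-1}\le\tfrac12\quad(t\ge2),$$
$$0\le u_t\le1,\qquad0\le v_t\le1+b_t(a_t,u_t).$$
There are at most $7k+2\le4n$ constraints per step.

At a nearly feasible point, each coordinate of $a_t$ is within $1/\kappa$ of an integer. Hence none of the inequalities on $a$ is nearly active. The matrix $A$ of Assumption 1 is then block diagonal over $t$. A block consists of the rows $\pi\cos(\pi a_{t,l})e_{a_l}$, at most one row $\pm e_{u_l}$ for each $l$, and at most one of $-e_v$ and $e_v-\nabla b_t$. Its least singular value is at least $1/O(k)$. Assumption 1 therefore holds when $\kappa\ge Cn$.

There are $H$ components, one for each common value $j$ of the $a_t$. Component $j$ contains the known point with $a_t=j$, $u_t=\frac12\mathbf 1$ and $v_t=\frac12$ for all $t$. Its volume is
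$$Z_j=\prod_t\Bigl(1+\frac\alpha{I^k}\sum_i\xi_{t,j,i}\Bigr),\qquad\alpha=\frac{2^{-k}}{10I^2} .$$

**Step 2: One heavy component.** Under $\mathbb P_0$, all signs are independent and fair. Under $\mathbb P_j$, the signs with label $j$ instead have mean
$$\theta=\frac{2\log(400H)}{\alpha T} .$$
For $T\ge T_0(n,\kappa)$ we have $\theta\le1/2$. Under $\mathbb P_j$,
$$\mathbb EZ_j=(1+\alpha\theta)^T\ge400H,\qquad\frac{\mathbb EZ_j^2}{(\mathbb EZ_j)^2}\le\Bigl(1+\frac{\alpha^2}{I^k}\Bigr)^T\le e^{1/400}.$$
By Chebyshev's inequality, $Z_j\ge200H$ with probability at least $0.95$. Every other component has expected volume one, so their total volume is at most $20H$ with probability at least $0.95$.

Thus component $j$ has uniform mass above $0.9$ with probability at least $0.9$. Round the coordinates $a_1$ of the algorithm's output to a label $\hat j$. The sampling guarantee gives $\mathbb P_j(\hat j=j)\ge0.9\cdot0.8=0.72$.

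**Step 3: Information.** Suppose that the algorithm makes at most $Q$ queries. Strengthen the oracle so that it reveals the relevant sign, and let $Q_j$ count the revealed signs with label $j$. The KL divergence from a fair sign to a biased one is $-\frac12\log(1-\theta^2)\le\theta^2$. By the chain rule, the divergence from the transcript under $\mathbb P_0$ to that under $\mathbb P_j$ is at most $\theta^2\,\mathbb E_0Q_j$.

Average Pinsker's inequality over $j$, and use Jensen's inequality with $\sum_jQ_j\le Q$. This gives
$$0.72-\frac1H\le\sqrt{\frac{\theta^2Q}{2H}} .$$
For large $C$ we have $H\ge5$, so $Q\ge H/(2\theta^2)$. Since $I\le2T^{1/(k+4)}$,
$$Q\ge\frac{(J/4)^k}{12800\,\log^2(400J^k)}\;T^{\,2-4/(k+4)}\ge\kappa^{k/2}\,T^{\,2-4/(k+4)},$$
where the last inequality holds once $C$ is large enough. Substituting $k=(n-1)/2$ completes the proof. ∎
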